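# Boundary References for Linearized Wasserstein Barycenters: Asymptotic Density and a Sharp Rate on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werenski, Mallery, Aeron and Murphy showed that every probability measure on an interval is a linearized Wasserstein barycenter of measures on its endpoints. They disproved the analogue for the vertices of a triangle, and asked whether measures on the whole boundary suffice. We study how the answer depends on the dimension $d$. Boundary measures never suffice exactly when $d\ge2$. However, for every convex body, their barycenters approximate all measures on it within $O(d^{-1/120})$ times the diameter in $W_1$. On the Euclidean ball we determine the worst-case error up to absolute constants: it is $d^{-1/6}$. The corresponding error for transport maps is bounded below by an absolute constant. Thus density of measures and density of maps, which are equivalent in each fixed dimension, behave in opposite ways as $d\to\infty$.

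## 1 Introduction

Linearized optimal transport represents a measure $\mu$ by the optimal map $T^\mu$ onto it from a fixed base measure [2, 3]. Averaging these maps and pushing the base forward generates the *linear barycentric coding model* (LBCM) of [1]. The representational capacity problem of [1] asks which families of references generate all measures on a convex body $C\subset\mathbb R^d$, when the base is the uniform measure $U$ on $C$.

For $C=[0,1]$, the measures on $\partial C$ are enough [1, Theorem 4]. For a triangle, some optimal map has $L^1(U)$ distance at least $1/192$ from all averages of maps onto the vertices [1, proof of Theorem 5]. The conclusion of [1] proposes references on the entire boundary. We measure their capacity by two errors, modeled on Questions 1 and 2 of [1].

**Definition 1.** Let $\mathcal T(C)=\{T^\mu:\mu\in\mathcal P(C)\}$, and let $\mathcal A(C)$ be the convex hull of $\{T^\mu:\mu\in\mathcal P(\partial C)\}$. Set
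$$
e_{\rm meas}(C)=\sup_{\nu\in\mathcal P(C)}\ \inf_{\bar T\in\mathcal A(C)}W_1(\nu,\bar T\#U),\qquad
e_{\rm map}(C)=\sup_{T\in\mathcal T(C)}\ \inf_{\bar T\in\mathcal A(C)}\|T-\bar T\|_{L^1(U)}.
$$

Infinite mixtures of maps are $L^1$ limits of finite ones, so allowing them changes neither error. The boundary LBCM is weakly dense in $\mathcal P(C)$ exactly when $e_{\rm meas}(C)=0$.

### 1.1 Summary of Contributions

1. Theorem 2 shows that $e_{\rm meas}(C)\lesssim d^{-1/120}\operatorname{diam}C$ for every convex body. The one-dimensional theorem of [1] therefore becomes true again asymptotically in high dimension.
2. Theorem 3 shows that $e_{\rm meas}\asymp d^{-1/6}$ for the unit ball, with no logarithmic loss. In particular, the exponent in Theorem 2 cannot exceed $1/6$.
3. Theorem 4 shows that $e_{\rm map}\asymp1$ for the unit ball in all dimensions $d\ge2$.

The appendices contain the proofs.

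## 2 Background

Let $B$ and $S$ be the unit ball and sphere of $\mathbb R^d$, let $P_F$ be the orthogonal projection onto a subspace $F$, and let $X\sim U$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c>0$ is an absolute constant that may change. A subscript indicates dependence on a parameter. We use the following standard facts.

**Transport** [5]. The elements of $\mathcal T(C)$ are the gradients of convex functions on $C$ whose gradients lie in $C$. The map $\mu\mapsto T^\mu$ is a homeomorphism from $\mathcal P(C)$ onto $\mathcal T(C)\subset L^1(U)$. If $\mu$ has finite support $Y$, then $T^\mu=\nabla\varphi$ for some $\varphi(x)=\max_{y\in Y}(x\cdot y-b_y)$.

**Concentration** [6, 7]. A 1-Lipschitz function has variance at most $1$ under the standard Gaussian law, and $O(1/d)$ under the uniform law on $S$. Two subsets of $B$ of relative volume at least $v$ are at distance $O(\sqrt{\log(2/v)/d})$. The maximum of $N\ge2$ independent standard Gaussians has mean $\asymp\sqrt{\log N}$ and variance $O(1/\log N)$.

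**Caps.** Let $f$ be the density of one coordinate of a uniform point of $B$, and let $Q(s)$ be the relative area of $\{u\in S:u_1>s\}$. Then $f(s)=c_d(1-s^2)^{(d-1)/2}$ with $c_d\asymp\sqrt d$, and
$$
Q(s)\asymp\int_s^1f\asymp\frac{f(s)}{sd}\qquad(d^{-1/2}\le s\le1/2).\tag{1}
$$

Theorem 2 also uses the following result.

**Theorem 1** (Klartag [8]). *If $Z$ is a log-concave random vector in $\mathbb R^k$, $k\ge2$, and $h$ is 1-Lipschitz, then $\operatorname{Var}h(Z)\lesssim\|\operatorname{Cov}Z\|_{\rm op}\log k$.*

### 2.1 Related Work

The closest work is [1]. Approximation rates for one-dimensional maps appear in [9], and the learned one-dimensional dictionaries of [4] tend to place mass near the endpoints. Johansen [10] and Bronshtein [11] proved that extremal convex functions are dense when $d\ge2$, and Lahr and Niemeyer [12] study extreme points under constraints on the gradient. These are results in fixed dimension. We know of no earlier estimate of how either error in Definition 1 depends on $d$.

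Our constructions use the small fluctuations of maxima of many linear forms, known as superconcentration [7]. Ding, Eldan and Zhai [13, Theorem 1.8] showed that such a maximum can have small variance only if it has large mean. This tradeoff motivates our lower bound, whose target is built from Nazarov's random polytope [14]. The helix in our upper bounds is a snowflake embedding in the manner of Assouad [15], and Lemma 1 is a geometric relative of the winner-gap estimates of [16]. Maxima of linear forms are used in [17] to show that stability constants for optimal maps grow with the dimension.

## 3 Representation Via Boundary Measures

Exact density fails for an elementary reason, in the spirit of [10, 11].

**Proposition 1.** *Every convex body in dimension $d\ge2$ satisfies $0<e_{\rm meas}(C)\le e_{\rm map}(C)$.*

Nevertheless the first error tends to zero, uniformly over all bodies of a given diameter.

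**Theorem 2.** *Every convex body $C\subset\mathbb R^d$ satisfies $e_{\rm meas}(C)\lesssim d^{-1/120}\operatorname{diam}C$.*

The construction starts from a potential $\max_{y\in Y}(x\cdot y-b_y)$ with $Y\subset\operatorname{int}C$. Let $t(y,u)>0$ be defined by $y+t(y,u)u\in\partial C$. Draw random directions $u_1,\dots,u_N$, choose a number $M$ near the typical value of $\max_iX\cdot u_i$, and set
$$
\psi(x)=\max_{(y,i)\ \text{allowed}}\big[x\cdot y-b_y+t(y,u_i)(x\cdot u_i-M)\big].\tag{2}
$$
The allowed pairs are specified in the proofs. If there are none, $\psi$ is a fixed linear function with slope in $\partial C$. All slopes of $\psi$ lie in $\partial C$, so $\mathbb E\nabla\psi$ belongs to the closure of $\mathcal A(C)$.

The vectors $t(y,u_i)u_i$ nearly cancel on average. The difficulty is that the last term of (2) may change which $y$ attains the maximum. We control this by first moving the target slightly, so that each atom records its typical value of $t$ in a few coordinates.

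## 4 Capacity on the Ball

Every boundary point of $B$ is extreme. The extreme-point construction of [1] and its boundary variant therefore coincide there.

### 4.1 Approximation of Measures

**Theorem 3.** *For all $d\ge2$, $\ e_{\rm meas}(B)\asymp d^{-1/6}$.*

The exponent can be read off informally from (2). If $M=\varepsilon$, the average of the added vectors has size about $\varepsilon$, and the added term fluctuates by $1/(\varepsilon d)$. Moving the atoms by $\varepsilon$ separates the competing scores by $\varepsilon/\sqrt d$. The winning atom then changes with probability $1/(\varepsilon^2\sqrt d)$, which equals $\varepsilon$ when $\varepsilon=d^{-1/6}$.

The lower bound shows that no other construction does better. Its target has one atom at the origin and $\exp(O(d^{1/3}))$ atoms on $S$.

### 4.2 Approximation of Maps

The preliminary movement of the target cannot be omitted.

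**Theorem 4.** *For all $d\ge2$, $\ c\le e_{\rm map}(B)\le1$.*

**Remark 1.** The questions in [1] are stated for polytopes, with references on the vertices. Fix $d$, and take polytopes inscribed in $S$ whose vertices become dense in $S$. Their uniform measures converge to that of $B$ in total variation. Rounding slopes to nearby points changes a potential uniformly little, and uniformly close 1-Lipschitz convex functions have $L^1$-close gradients. Hence the two vertex errors converge to $e_{\rm meas}(B)$ and $e_{\rm map}(B)$. Theorems 3 and 4 thus also hold for suitable polytopes in each dimension.

## 5 Conclusion

Boundary references generate an asymptotically dense LBCM on every convex body, although on the ball their maps are not asymptotically dense. We have not optimized the exponent $1/120$, and we do not know whether the ball is the worst body of its diameter. Since $W_1\le W_2\le\sqrt{2W_1}$ on $\mathcal P(B)$, the error in $W_2$ also decays polynomially, but its exact order remains open.

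## Appendix A: Proofs from Section 3

### A.1 Proof of Proposition 1

The second inequality follows from $W_1(T\#U,\bar T\#U)\le\|T-\bar T\|_{L^1(U)}$.

For the first, translate so that $0\in\operatorname{int}C$, and let $h$ be the support function of $C$. Choose $r>0$ with $D=\{h\le r\}\subset\operatorname{int}C$, and set $\varphi=\max(h,r)$. Suppose $e_{\rm meas}(C)=0$. Then $\nabla\varphi$ lies in the closed convex hull of the compact set of maps onto $\partial C$. So $\nabla\varphi=\mathbb E\nabla\psi$ for a random convex $\psi$ with $\nabla\psi\in\partial C$ a.e.

For a.e. $x$, the point $\nabla h(x)$ is the unique maximizer of $x\cdot y$ over $C$. Hence almost surely $\nabla\psi=\nabla h$ a.e. on the connected open set $\operatorname{int}C\setminus D$. Normalize so that $\psi=h$ there. Convexity gives $\psi\le r$ on $D$, while $\mathbb E\psi=\varphi=r$ on $D$. Thus $\nabla\psi=0\notin\partial C$ inside $D$, a contradiction. ∎

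From now on $d$ exceeds a large absolute constant. In the remaining dimensions the upper bounds are trivial, and the lower bounds follow from Proposition 1.

### A.2 Preliminary Lemmas

Let $C\subset B$. Let $T=\nabla\varphi$, where $\varphi(x)=\max_{y\in Y}(x\cdot y-b_y)$ and $Y\subset\operatorname{int}C$ is finite. Define
$$
\Gamma_y(x)=\varphi(x)-x\cdot y+b_y,\qquad\Delta y=y-T(x).
$$
For a.e. $x$, we have $\Gamma_y(x)>0$ whenever $y\ne T(x)$. For a function $\tau$ on $Y$, write $\Delta\tau=\tau(y)-\tau(T(x))$.

With $\mathbf n$ the outer unit normal, set
$$\sigma(F)=\frac1{\operatorname{vol}C}\int_{\partial C}|P_F\mathbf n|.$$
If $\varepsilon B\subset C$, the divergence theorem gives $\sigma(\mathbb R^d)\le d/\varepsilon$.

**Lemma 1.** *Suppose $|P_Fy|\le L$ on $Y$, and let $a>0$. With $g$ a standard Gaussian in $F$ and $\max\emptyset=0$, put*
$$
\|v\|_x=\max_{y:\,|P_F\Delta y|\ge a}\frac{|v\cdot\Delta y|}{\Gamma_y(x)},\qquad m(x)=\mathbb E\|g\|_x.
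$$
*Then $\mathbb E\|g\|_x^2\le3m(x)^2$, and for all $\rho,r>0$,*
$$
U(m\ge1/\rho)\lesssim\frac{\rho L\sigma(F)}a,\qquad
U\big(\exists y:|P_F\Delta y|\ge a,\ \Gamma_y\le r\big)\lesssim\frac{rL\sigma(F)}{a^2}.
$$

*Proof.* We may assume $a\le2L$. Call $y$ admissible if $|P_F\Delta y|\ge a$. Each admissible $y$ satisfies
$$|P_F\Delta y|/\Gamma_y\le\sqrt{\pi/2}\;m(x).\tag{3}$$
This bounds the Lipschitz constant of $\|\cdot\|_x$ on $F$, which gives the second-moment estimate. It also reduces the second tail bound to the first.

Let
$$D(x,v)=\varphi(x+v)-\varphi(x)-v\cdot T(x)=\max_y\,(v\cdot\Delta y-\Gamma_y).$$
For a smooth convex $\varphi$, Taylor's formula and the convexity of $C$ give
$$
\int_{C\cap(C-v)}D(x,v)\,dx\le\int_Cv^\top\nabla^2\varphi\,v=\int_{\partial C}(v\cdot\nabla\varphi)(v\cdot\mathbf n).
$$
Mollification preserves $|P_F\nabla\varphi|\le L$. Averaging over $v=4\rho g$ and removing the mollification yields
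$$\mathbb E[D(X,4\rho g);\,X+4\rho g\in C]\le16\rho^2L\sigma(F).$$
Also $\operatorname{vol}(C\setminus(C-v))\le\int_{\partial C}(v\cdot\mathbf n)_+$, so $\mathbb P(X+4\rho g\notin C)\le4\rho\sigma(F)$. By Markov's inequality,
$$\mathbb P\big(D(X,4\rho g)\ge\rho a\big)\lesssim\rho L\sigma(F)/a.$$

It remains to show that $m(x)\ge1/\rho$ implies $\mathbb P(D(x,4\rho g)\ge\rho a)\ge c$. If some admissible $y$ has $\Gamma_y\le\rho a$, use the event $g\cdot\Delta y\ge a$. Otherwise, by the Paley–Zygmund inequality and symmetry, with probability at least $c$ some admissible $y$ has $g\cdot\Delta y\ge\Gamma_y/(2\rho)$. On that event $D\ge\Gamma_y>\rho a$. ∎

Let $J=\lceil\log_2d\rceil$. Take mutually orthogonal planes $F_0,\dots,F_J$ with orthonormal bases $(e_j,e_j')$. The associated *helix* is
$$
H(\tau)=\sum_{j=0}^J2^{-1-j/2}\big(\cos(2^j\tau)e_j+\sin(2^j\tau)e_j'\big).
$$
Its squared norm $|H|^2<1/2$ does not depend on $\tau$. Put $\sigma(H)=\sum_j2^{-j/2}\sigma(F_j)$. Under a uniformly random rotation of the helix,
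$$
\mathbb E\sigma(H)\lesssim\sigma(\mathbb R^d)/\sqrt d,\qquad
\mathbb E|P_{\oplus F_j}y|^2\lesssim|y|^2\log d/d.\tag{4}
$$

**Lemma 2.** *Suppose $\tau:Y\to[0,2]$ and $\gamma>0$ satisfy $P_{\oplus F_j}y=\gamma H(\tau(y))$ for all $y\in Y$. Then*
$$U\big(\exists y:|\Delta\tau|\ge1/d,\ \Gamma_y\le r|\Delta\tau|\big)\lesssim r\sigma(H)/\gamma.$$

*Proof.* For such a $y$, choose $j\le J$ with $1\le2^j|\Delta\tau|\le2$. All atoms have projection of length $L_j=\gamma2^{-1-j/2}$ on $F_j$. Moreover $|P_{F_j}\Delta y|\ge0.9L_j$ and $\Gamma_y\le2^{1-j}r$. By Lemma 1, the set where this occurs has measure $O(r2^{-j/2}\sigma(F_j)/\gamma)$. Sum over $j$. ∎

Call a maximizing pair in (2) a *winner*.

**Lemma 3.** *Suppose that $e\cdot u_i$ is centered subgaussian with variance proxy $O(1/d)$ for every unit $e$, and that allowed pairs have $t\le3$. Suppose also that, with probability $1-O(\varepsilon)$ over $X$ and the $u_i$, there is a winner with $|\Delta y|\le\varepsilon$. Then*
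$$\|\mathbb E\nabla\psi-T\|_{L^1(U)}\lesssim\varepsilon+\sqrt{\log(2N)/d}.$$

*Proof.* On the stated event, $\nabla\psi(X)=y+t(y,u_i)u_i$ almost surely. For a.e. $x$ and every unit $e$, therefore,
$$
e\cdot(\mathbb E\nabla\psi(x)-T(x))\le2\,\mathbb P(\text{failure}\mid X=x)+\varepsilon+3\,\mathbb E\max_i|e\cdot u_i|.
$$
The last term is $O(\sqrt{\log(2N)/d})$. Take the supremum over $e$ and integrate. ∎

In both upper bounds we write $\xi_i=x\cdot u_i-M$ and $\xi_*=\xi_{i_*}=\max_i\xi_i$, and we put $y_*=T(x)$. If $(y,i)$ wins and $(y_*,j)$ is allowed, then
$$\Gamma_y\le t(y,u_i)\xi_i-t(y_*,u_j)\xi_j.\tag{5}$$

### A.3 Proof of Theorem 2

Scale so that $\operatorname{diam}C=1$, fix $\nu\in\mathcal P(C)$, and set
$$
\varepsilon=d^{-1/120},\qquad\gamma=\varepsilon^{24},\qquad\eta=d^{-3/4}\varepsilon^{-2},\qquad\kappa=d^{-1/4}\varepsilon^6.
$$
If $C$ contains no ball of radius $\varepsilon$, move each point to a nearest boundary point and we are done. Otherwise translate so that $\varepsilon B\subset C\subset B$.

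**Step 1: the directions.** Let $E$ be spanned by the eigenvectors of $\operatorname{Cov}X$ with eigenvalues at most $2/d$. Since the trace is at most $1$, we have $k=\dim E\ge d/2$. Theorem 1 gives $\operatorname{Var}|P_EX|\lesssim\log d/d$. The divergence theorem for the field $P_Ex/\max(|P_Ex|,\varepsilon^2)$ gives
$$U(|P_Ex|<\varepsilon^2)\le\varepsilon^2\sigma(\mathbb R^d)/k\le2\varepsilon.\tag{6}$$
In this proof, $\hat x=P_Ex/|P_Ex|$.

Let $N=\lceil e^{\sqrt d}\rceil$, and draw the $u_i$ independently from $\mathcal N(0,P_E/k)$. Let $\zeta$ be the maximum of $N$ independent standard Gaussians. Put $\mu=\mathbb E\zeta/\sqrt k\asymp d^{-1/4}$ and $M=\mu\,\mathbb E|P_EX|$. Given $x$, the variable $\xi_*$ is distributed as $|P_Ex|\zeta/\sqrt k-M$. Hence $\mathbb E|\xi_*|\lesssim d^{-3/4}\sqrt{\log d}$, and $|\xi_*|\le\eta$ with probability $1-O(\varepsilon)$.

**Step 2: moving the target.** Let $T_1=\nabla\varphi_1=(1-2\varepsilon)T^\nu+\varepsilon\,\mathrm{Id}$. Then $\varphi_1$ is $\varepsilon$-strongly convex and $W_1(T_1\#U,\nu)\le3\varepsilon$. The values of $T_1$ lie in $(1-\varepsilon)C$, at distance at least $\varepsilon^2$ from $\partial C$.

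By (4), there is a helix with $\sigma(H)\lesssim\sqrt d/\varepsilon$ whose planes span a subspace $F$ with $\int|P_FT_1|\,dU\le\gamma^2$. Let $C'$ consist of the interior differentiability points $x$ with $P_Ex\ne0$ and $|P_FT_1(x)|\le\gamma$. Then $U(C')\ge1-\gamma$. Choose points $z\in C'$ whose images form a maximal $5\gamma$-separated subset of $T_1(C')$, and set
$$y_z(\tau)=P_{F^\perp}T_1(z)+\gamma H(\tau).$$
This point is within $2\gamma$ of $T_1(z)$.

For such a point $y$, the gauge $p_y=1/t(y,\cdot)$ of $C-y$ is $2\varepsilon^{-2}$-Lipschitz and satisfies $p_y(u)\ge|u|$. With $u\sim\mathcal N(0,P_E/k)$, the function
$$\tau\mapsto1/\mathbb E\,p_{y_z(\tau)}(u+\mu\hat z)$$
is therefore a continuous self-map of $[0,2]$. Choose a fixed point for each $z$. This gives a set $Y$ of distinct points $y$, each carrying a label $\tau(y)$ and a point $z(y)$.

There is a measure $\nu'$ on $Y$ with $W_1(\nu',T_1\#U)\lesssim\gamma$. Discard its null atoms and let $T=T^{\nu'}$.

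The function $\varphi_1^*(y)=\sup_{x\in C}(x\cdot y-\varphi_1(x))$ is 1-Lipschitz. Strong convexity gives
$$
\tfrac\varepsilon2|x-z(T(x))|^2\le\varphi_1(x)+\varphi_1^*(T(x))-x\cdot T(x)+4\gamma.
$$
The first three terms on the right sum to zero if $T$ is replaced by $T_1$. Their integral is a 2-Lipschitz function of the target measure in $W_1$, because $\int x\cdot T\,dU$ is the maximal correlation over all couplings. Consequently
$$\mathbb E|X-z(T(X))|^2\lesssim\gamma/\varepsilon.\tag{7}$$

**Step 3: the allowed pairs.** Allow $(y,i)$ when $|t(y,u_i)-\tau(y)|\le\kappa$.

Given $x$, the component of $u_{i_*}$ orthogonal to $\hat x$ keeps its Gaussian law. So $u_{i_*}$ can be coupled with $u\sim\mathcal N(0,P_E/k)$ in such a way that $\mathbb E|u_{i_*}-u-\mu\hat x|\lesssim d^{-1/2}$. With $z=z(y_*)$, Gaussian concentration and the fixed-point equation give
$$
\mathbb E\big[\,|p_{y_*}(u_{i_*})-1/\tau(y_*)|\ \big|\ x\big]\lesssim\varepsilon^{-2}\big(d^{-1/2}+\mu|\hat x-\hat z|\big).
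$$
Outside the set in (6), $|\hat x-\hat z|\le2\varepsilon^{-2}|x-z|$. By (7), the integral of the right side over that region is $O(d^{-1/4}\varepsilon^7)=O(\varepsilon\kappa)$. Since $1/\tau\ge1/2$, Markov's inequality shows that $(y_*,i_*)$ is allowed with probability $1-O(\varepsilon)$.

**Step 4: the winner.** Suppose $(y_*,i_*)$ is allowed and $|\xi_*|\le\eta$. By (5) and $\xi_i\le\xi_*$, a winner satisfies
$$\Gamma_y\le\big(t(y,u_i)-t(y_*,u_{i_*})\big)\xi_*\le\eta(|\Delta\tau|+2\kappa).$$

If $|\Delta\tau|\ge\kappa$, then $\Gamma_y\le3\eta|\Delta\tau|$. By Lemma 2 this has probability $O(\eta\sqrt d/(\varepsilon\gamma))=O(\varepsilon^3)$.

Otherwise $\Gamma_y\le3\eta\kappa$. By Lemma 1, this happens together with $|\Delta y|\ge\varepsilon$ with probability $O(\eta\kappa d/\varepsilon^3)=O(\varepsilon)$.

Lemma 3 now gives $\|\mathbb E\nabla\psi-T\|_{L^1(U)}\lesssim\varepsilon$. Since $W_1(\nu,\nu')\lesssim\varepsilon$, the theorem follows. ∎

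## Appendix B: Proofs from Section 4

### B.1 Proof of the Upper Bound in Theorem 3

Fix $\nu\in\mathcal P(B)$, and set $\varepsilon=d^{-1/6}$ and $\eta=1/(\varepsilon d)=\varepsilon^5$. For the ball, $\sigma(\mathbb R^d)=d$, and every helix has $\sigma(H)\lesssim\sqrt d$.

**Step 1: moving the target.** By (4), there are helices $H,H'$ in orthogonal subspaces whose sum $F$ has dimension $O(\log d)$ and satisfies $\int|P_Fy|\,d\nu\le\varepsilon$. Approximate $\nu$ within $O(\varepsilon)$ in $W_1$ by a measure whose support $Z\subset(1-\varepsilon)B\cap F^\perp$ is $\varepsilon$-separated.

For $w\in[0,2]^Z$, move each atom $z$ to
$$
y_z=z+\varepsilon H(s_z)+\varepsilon H'(w_z),\qquad s_z=\sqrt{1-|z|^2-2\varepsilon^2|H|^2}\ \ge\sqrt\varepsilon.
$$
The new atoms are $\varepsilon$-separated and satisfy $|y_z-z|\le\varepsilon$ and $1-|y_z|^2=s_z^2$. Let $\varphi_w$ be the potential of the new measure, normalized by $\varphi_w(0)=0$. These potentials are 1-Lipschitz, so stability of optimal maps makes $w\mapsto\varphi_w$ continuous in the uniform norm on $B$.

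Let $B'=\{x\in B:|P_Fx|\le\varepsilon^2\}$. Chebyshev's inequality gives $U(B\setminus B')\lesssim\varepsilon^2\log d\lesssim\varepsilon$. By Brouwer's theorem we may choose $w$ so that
$$w_z=\max_{x\in B'}\,(x\cdot z-\varphi_w(x))\qquad(z\in Z),$$
since the right side always lies in $[0,2]$. Let $Y$, $\varphi$ and $T$ be the resulting support, potential and map, and regard $s$ and $w$ as labels on $Y$.

For $x\in B'$ and $y=y_z$, the number $x\cdot z-\varphi(x)$ is within $\varepsilon^3$ of $x\cdot y-\varphi(x)=b_y-\Gamma_y(x)$. Hence $b_y-\Gamma_y(x)-\varepsilon^3\le w(y)\le b_y+\varepsilon^3$. Applying this to $y$ and to $T(x)$ gives
$$|x\cdot\Delta y|\le|\Delta w|+\Gamma_y+2\varepsilon^3.\tag{8}$$

**Step 2: sensitivity of $T$.** Take $\|\cdot\|_x$ and $m$ from Lemma 1, with subspace $\mathbb R^d$ and $a=\varepsilon$. Every $y\ne T(x)$ is admissible. Define
$$A(x)=\frac{m(x)}{\sqrt d}+\max_{y\ne T(x)}\frac{|\Delta s|+\varepsilon|x\cdot\Delta y|}{\Gamma_y(x)}.$$
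We claim that
$$U(x\in B':A(x)\ge1/r)\lesssim r\varepsilon^{-4}.\tag{9}$$

We may assume $r\le\varepsilon^4$. Lemma 1 gives this tail bound for $m/\sqrt d$. Lemma 2 gives it for the maxima of $|\Delta s|/\Gamma_y$ and of $|\Delta w|/\Gamma_y$, each restricted to numerators at least $1/d$. By (8), the remaining terms are at most $\varepsilon+O(\varepsilon^4/\Gamma_y)$. By (3), this is at most $\varepsilon+O(m/\sqrt d)$. This proves (9).

**Step 3: the directions.** Let $M=\varepsilon$ and $N=\lceil1/Q(\varepsilon)\rceil$, so that $\log N\lesssim\varepsilon^2d$. Draw the $u_i$ independently and uniformly from $S$. Allow $(y,i)$ when $|y\cdot u_i|\le s(y)$.

Here $t(y,u)=\sqrt{s(y)^2+(y\cdot u)^2}-y\cdot u$. Allowed pairs thus have $0.4\le t/s\le2.5$, and for every unit $u$,
$$|t(y,u)-t(y_*,u)|\le|\Delta s|+2|u\cdot\Delta y|.\tag{10}$$

Fix $x\in B'$ with $|x|\ge1-\varepsilon^4$. The other points of $B$ have measure $O(\varepsilon)$. Put $\hat x=x/|x|$ and $\Lambda(r)=N\,\mathbb P(\xi_1>r\eta)$. Since $\varepsilon\le\varepsilon/|x|\le\varepsilon+2\eta$, estimate (1) gives
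$$
\Lambda(r)\lesssim e^{-cr},\qquad e^{cr}\lesssim\Lambda(-r)\lesssim e^{r/c}\qquad(0\le r\le30/\varepsilon).\tag{11}
$$
It also gives $NQ(2\varepsilon)\lesssim e^{-c\varepsilon^2d}$. So with probability $1-O(\varepsilon)$,
$$
|\xi_*|\le\eta/\varepsilon,\qquad\max_i|\hat x\cdot u_i|\le2\varepsilon,\qquad\max_i|y_*\cdot u_i|\le2\varepsilon.\tag{12}
$$
On this event all pairs $(y_*,i)$ are allowed.

Let $I=\{i:\xi_i\ge-13(\xi_*)_-\}$, which contains $i_*$. We claim that
$$\mathbb E\big[\xi_*^2|I|;\ |\xi_*|\le\eta/\varepsilon\big]\lesssim\eta^2.\tag{13}$$
The event $\xi_*\ge0$ contributes at most $(1+\Lambda(0))N\,\mathbb E[\xi_1^2;0\le\xi_1\le\eta/\varepsilon]\lesssim\eta^2$. For an integer $0\le k\le1/\varepsilon$, independence shows that the event $-(k+1)\eta\le\xi_*<-k\eta$ contributes at most
$$(k+1)^2\eta^2\,\Lambda(-13(k+1))\,e^{-\Lambda(-k)/2}.$$
By (11), these terms sum to $O(\eta^2)$.

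**Step 4: the winner.** Suppose (12) holds and a winner $(y,i)$ has $y\ne y_*$. We claim that for some $j\in I$,
$$\Gamma_y\le13|\xi_*|\,\big(|\Delta s|+2|u_j\cdot\Delta y|\big).\tag{14}$$

If $i\in I$, then $|\xi_i|\le13|\xi_*|$, and (14) follows from (5) and (10) with $j=i$.

If $i\notin I$, apply (5) with $j=i_*$. This forces $\xi_*<0$ and gives
$$\Gamma_y+0.4\,s(y)|\xi_i|\le2.5\,s(y_*)|\xi_*|.$$
Since $|\xi_i|>13|\xi_*|$, we get $s(y)<s(y_*)/2$. Hence $\Gamma_y\le5|\Delta s||\xi_*|$, which again gives (14).

Let $v_j$ be the component of $u_j$ orthogonal to $x$. Dividing (14) by $\Gamma_y$ and using (12), we obtain
$$1\lesssim\xi_*^2\sum_{j\in I}\big(A(x)^2+\|v_j\|_x^2\big).$$
Given all the $\xi_i$, each $v_j$ is uniform on a sphere of radius at most $1$ in $x^\perp$. By Jensen's inequality and Lemma 1, the conditional mean of $\|v_j\|_x^2$ is at most
$$\frac{\mathbb E\|P_{x^\perp}g\|_x^2}{d-1}\le\frac{3m(x)^2}{d-1}\lesssim A(x)^2.$$

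By (13) and Markov's inequality, $y_*$ fails to be the winning atom with probability $\lesssim\varepsilon+\min(1,\eta^2A(x)^2)$. Finally, (9) gives
$$\int_{B'}\min(1,\eta^2A^2)\,dU\lesssim\int_0^1\frac{\eta\varepsilon^{-4}}{\sqrt v}\,dv\lesssim\varepsilon.$$
Lemma 3 and $W_1(\nu,T\#U)\lesssim\varepsilon$ complete the proof. ∎

### B.2 The Target for the Lower Bounds

Let $q>0$ be a small constant, to be fixed in B.3. Unsubscripted implicit constants do not depend on $q$, and $d$ is large in terms of $q$. Let $d^{-1/3}\le\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Set
$$\ell=\frac1{\theta d},\qquad\beta=\theta\sqrt d,\qquad p=\int_\theta^1f,\qquad N=\lfloor q/p\rfloor.$$
By (1), $Np\asymp q$ and $\log N\lesssim\theta^2d$. Moreover,
$$
\ell f(s)\asymp\int_s^1f\asymp Q(s)\asymp p\quad(|s-\theta|\le3\ell),\qquad
f(s-v)\le e^{2v/\ell}f(s)\quad(0\le s\le\theta,\ v\ge0).\tag{15}
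$$

For unit vectors $u_1,\dots,u_N$, define the caps $\Omega_i^k=\{x\in B:u_i\cdot x>\theta-k\ell\}$. Fix vectors satisfying
$$\sum_{i\ne j}U(\Omega_i^3\cap\Omega_j^3)\lesssim q^2,\qquad\max_{i\ne j}|u_i\cdot u_j|\lesssim\theta.\tag{16}$$
Independent uniform vectors have both properties with positive probability. Indeed, the expected sum is at most $N^2Q(\theta-3\ell)^2$, and the second property follows from a union bound.

Let $u_0=0$ and $Y=\{u_0,\dots,u_N\}$. For small $\theta_0$, this set is 1-separated. The target is
$$T=\nabla\max\Big(0,\ \max_{i\ge1}(u_i\cdot x-\theta)\Big),\qquad\nu=T\#U.$$

The first lemma says that an average of boundary maps which resembles $T$ cannot keep its values very close to $Y$.

**Lemma 4.** *There is an absolute $c_0>0$ such that the following holds for all sufficiently small $q$. If $\bar T\in\mathcal A(B)$ and $U(|\bar T-T|>1/4)\le c_0q$, then $\delta=\int\operatorname{dist}(\bar T,Y)\,dU$ satisfies*
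$$\delta+\theta+1/\beta\gtrsim_q\sqrt\theta.$$

*Proof.* Write $\bar T=\nabla\bar\varphi$, where $\bar\varphi=\mathbb E_\psi\psi$ is a finite average of convex functions with $|\nabla\psi|=1$ a.e. Normalize each $\psi$ to have mean zero on $S$.

**Step 1: selecting a cylinder.** Choose $i\in\{1,\dots,N\}$ uniformly. Then choose the following independently and uniformly:

- $z$ in the ball of radius $\sqrt{1-(\theta+\ell)^2}$ in $u_i^\perp$;
- $s_0\in(\theta-\ell,\theta)$ and $s_1\in(\theta,\theta+\ell)$.

Set $x_k=z+s_ku_i$ and $\Sigma=z+(\theta-\ell,\theta+\ell)u_i$, and write $\partial$ for the derivative in direction $u_i$.

Let $\chi=\sum_j\mathbf 1_{\Omega_j^1}$. By (15), the points $x_0$ and $x_1$ have densities $O(\chi/q)$ with respect to $U$. By (16), $\int\chi^2dU\lesssim q$.

Call $\Sigma$ clean if it meets no $\Omega_j^1$ with $j\ne i$. If it is not clean, then $x_0\in\Omega_i^3\cap\Omega_j^3$ for some $j\ne i$, which has probability $O(q)$. On the clean event, the two densities are $O(1/q)$, and $T(x_0)=0$ and $T(x_1)=u_i$.

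Next we bound the negative part of $\partial\psi(x_0)$. Convexity gives
$$(\partial\psi(x_0))_-\le\big(\psi(z)_++|\psi(x_0)|\big)/s_0.$$
Concentration on $S$ gives $\|\psi\|_{L^2(U)}\lesssim d^{-1/2}$, so $\mathbb E|\psi(x_0)|\lesssim(qd)^{-1/2}$ by Cauchy–Schwarz. The point $z$ can be coupled with a uniform point of $|z|S$ at mean distance $O(d^{-1/2})$. By convexity, the mean of $\psi$ on that sphere is nonpositive, so $\mathbb E\psi(z)_+\lesssim d^{-1/2}$. Hence $\mathbb E(\partial\psi(x_0))_-\lesssim_q1/\beta$.

Let $\delta_1=K(\delta+\theta+1/\beta)$. Take $q$ and $c_0$ small, and then $K=K(q)$ large. Markov's inequality and (16) show that, with probability at least $0.99$, all of the following hold:

1. $|\bar T(x_0)|\le\delta_1$ and $|\bar T(x_1)-u_i|\le\delta_1$;
2. $\int_\Sigma\operatorname{dist}(\partial\bar\varphi,\{0,1\})\le\delta_1\ell$;
3. $\mathbb E_\psi(\partial\psi(x_0))_-\le\delta_1$;
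4. $|z|\ge1/2$, and every $\psi$ has a unit gradient at $x_0$, at $x_1$ and a.e. on $\Sigma$.

For property 1, we used that $|\bar T-T|\le1/4$ implies $|\bar T-T|=\operatorname{dist}(\bar T,Y)$.

Fix $i,s_0,s_1$ for which at least $99\%$ of the points $z$ have these properties, and call those points good. We may assume that $\delta_1$ is below a small absolute constant, since otherwise the lemma holds.

**Step 2: along a good segment.** A random variable $a\in[-1,1]$ with mean $\bar a$ satisfies
$$\mathbb E|a-\bar a|\le2\operatorname{dist}(\bar a,\{0,1\})+2\,\mathbb Ea_-.$$
Apply this to $a=\partial\psi$, which is nondecreasing along $\Sigma$. For $h=\psi-\bar\varphi$, properties 2 and 3 give
$$\mathbb E_\psi|h(x_1)-h(x_0)|\lesssim\delta_1\ell.\tag{17}$$

Let $P=P_{u_i^\perp}$ and $V=P(\nabla\psi(x_0)-\nabla\psi(x_1))$. Properties 1 and 3 give $\mathbb E_\psi|\partial\psi(x_0)|\le3\delta_1$ and $\mathbb E_\psi|P\nabla\psi(x_1)|^2\le2\delta_1$. Since $|\nabla\psi(x_0)|=1$, it follows that
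$$\mathbb P_\psi(|V|\ge1/2)\ge0.9.\tag{18}$$

**Step 3: comparing nearby segments.** Let $z'=z\cos\sqrt\ell+\omega\sin\sqrt\ell$, with $\omega$ uniform on the sphere of radius $|z|$ in $\{u_i,z\}^\perp$. The pair $(z,z')$ is exchangeable. Put $D=z'-z$, and note that $\sqrt{\ell/d}=\ell\sqrt\theta$. Given $z$, each fixed $v\in u_i^\perp$ satisfies
$$
\mathbb E|D\cdot v|\lesssim\ell|v|,\qquad
\mathbb P\big(|D\cdot v|\ge c\ell\sqrt\theta\big)\ge\tfrac14\quad\text{if }|z|,|v|\ge\tfrac12.\tag{19}
$$
To see the second bound, write $D\cdot v$ as a constant radial term plus a symmetric tangential term. Either the former has size $\gtrsim\ell$, or the latter has size $\gtrsim\ell\sqrt\theta$ with probability at least $1/2$.

Let $\mathcal G$ be the event that $z$ and $z'$ are both good. Since $0.99\cdot0.9/4-0.01>0.2$, estimates (18) and (19) give
$$\mathbb E\big[|D\cdot V|;\mathcal G\big]\gtrsim\ell\sqrt\theta.\tag{20}$$

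For $k=0,1$, let $R_k=\psi(x_k+D)-\psi(x_k)-D\cdot\nabla\psi(x_k)\ge0$. Convexity gives
$$\mathbb E_\psi R_k\le D\cdot\big(\bar T(x_k+D)-\bar T(x_k)\big).$$
On $\mathcal G$ we have $|P\bar T|\le\delta_1$ at all four points. By (19) and exchangeability, both $R_k$ and $|D\cdot\bar T(x_k)|$ have expectation $O(\delta_1\ell)$ on $\mathcal G$. Now subtract the two identities
$$D\cdot\nabla\psi(x_k)=h(x_k+D)-h(x_k)+D\cdot\bar T(x_k)+\mathbb E_\psi R_k-R_k\qquad(k=0,1),$$
and apply (17) at $z$ and at $z'$. This gives $\mathbb E[|D\cdot V|;\mathcal G]\lesssim\delta_1\ell$. Comparison with (20) yields $\delta_1\gtrsim\sqrt\theta$. ∎

The second lemma shows that the hypothesis of Lemma 4 follows from closeness of the measures.

**Lemma 5.** *For sufficiently small $q$ there is $c_q\in(0,1)$ such that every $\bar T\in\mathcal T(B)$ with $W_1(\bar T\#U,\nu)\le c_q/\beta$ satisfies $U(|\bar T-T|>1/4)\lesssim q^2$.*

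*Proof.* Let $\rho=c_q/(q^2\beta)<1/4$. For $0\le j\le N$, let $G_j$ be the set of differentiability points where $|\bar T-u_j|\le\rho$. These sets are disjoint. Markov's inequality for an optimal coupling gives $\sum_j(\nu(\{u_j\})-U(G_j))_+\le q^2$.

Put $\Omega=B\setminus\bigcup_i\Omega_i^0$ and $a_i=(p-U(G_i))_+$. Together with (16), the last bound gives
$$U(G_0)\ge U(\Omega)-q^2,\qquad\sum_{i\ge1}a_i\lesssim q^2.\tag{21}$$

**Step 1: a crossing estimate.** We claim that for $i\ge1$ and $k\in\{0,1\}$,
$$\min\big\{U(G_i\setminus\Omega_i^k),\ U(G_0\cap\Omega_i^k)\big\}\le qp.\tag{22}$$
Suppose not. Put $s_*=\theta-k\ell$, and slice $B$ by the hyperplanes $u_i\cdot x=s$. By (15):

- $G_0$ has relative volume $\gtrsim q$ in some slice at height $s'\ge s_*+cq\ell$;
- $G_i$ has relative volume $\gtrsim qe^{-3v/\ell}$ in some slice at height $s=s_*-v$ with $v\ge0$, because $\int_0^\infty e^{-3v/\ell}f(s_*-v)\,dv\lesssim p$.

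Put $b=s'-s\ge v+cq\ell$, and rescale both slices to the unit ball of $u_i^\perp$. By concentration, the two rescaled sets contain points at distance
$$\lesssim_q\sqrt{(1+v/\ell)/d}\ \lesssim_q\ b/(\ell\sqrt d)=\beta b.$$
The radii of the two slices differ by $O(b)$. We obtain $x\in G_i$ and $x'\in G_0$ with $u_i\cdot(x'-x)=b$ and $|x'-x|\lesssim_q\beta b$. But monotonicity of $\bar T$ gives $b\le2\rho|x'-x|$. For small $c_q$ this is a contradiction, which proves (22).

**Step 2: locating $G_0$.** For $k=0$, either alternative in (22) implies $U(G_0\cap\Omega_i^0)\le qp+a_i$. Summing gives $U(G_0\setminus\Omega)\lesssim q^2$. By (21), therefore, $U(\Omega\setminus G_0)\lesssim q^2$.

**Step 3: locating the other sets.** The slabs $L_i=\Omega_i^1\setminus\Omega_i^0$ have measure $\gtrsim p$. A point of $L_i$ lies either in $\Omega$ or in another cap. Step 2 and (16) thus give $\sum_iU(L_i\setminus G_0)\lesssim q^2$.

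For small $q$, all but $O(q^2/p)$ indices consequently satisfy $U(G_0\cap L_i)>qp$. For these indices, (22) with $k=1$ gives $U(G_i\setminus\Omega_i^1)\le qp$, and hence
$$U(\Omega_i^0\setminus G_i)\le a_i+qp+U(L_i\setminus G_0).$$
Each remaining index has $U(\Omega_i^0\setminus G_i)\le p$. Thus $\sum_iU(\Omega_i^0\setminus G_i)\lesssim q^2$.

Finally, $T=0$ on $\Omega$, and $T=u_i$ on $\Omega_i^0$ outside the overlaps bounded in (16). The lemma follows. ∎

### B.3 Proofs of the Lower Bound in Theorem 3 and of Theorem 4

Fix $q$ so small that the $O(q^2)$ bound of Lemma 5 is at most $c_0q$. All constants are now absolute.

**Lower bound in Theorem 3.** Take $\theta=Ld^{-1/3}$ with $L$ a large constant, so that $\beta=Ld^{1/6}$. Suppose $\bar T\in\mathcal A(B)$ satisfies $W_1(\bar T\#U,\nu)\le c_q/\beta$. Then $\delta\le1/\beta$, and Lemmas 5 and 4 give
$$\frac2Ld^{-1/6}+Ld^{-1/3}\gtrsim\sqrt L\,d^{-1/6}.$$
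This is false when $L$ is large enough and $d$ is large in terms of $L$. Hence $e_{\rm meas}(B)\ge c_q/\beta\gtrsim d^{-1/6}$. ∎

**Theorem 4.** The zero map is the average of two constant maps onto $S$, so $e_{\rm map}(B)\le1$.

For the lower bound, write the conclusion of Lemma 4 as $\delta+\theta+1/\beta\ge c_1\sqrt\theta$. Fix a constant $\theta\le\theta_0$ with $\theta\le c_1\sqrt\theta/3$. For large $d$ we also have $1/\beta\le c_1\sqrt\theta/3$.

If $\bar T\in\mathcal A(B)$ satisfies $\|\bar T-T\|_{L^1(U)}\le c_0q/4$, then Lemma 4 applies by Markov's inequality. It gives $\|\bar T-T\|_{L^1(U)}\ge\delta\ge c_1\sqrt\theta/3$. Therefore
$$e_{\rm map}(B)\ge\min\big(c_0q/4,\ c_1\sqrt\theta/3\big),$$
which is a positive absolute constant. ∎
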